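\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Stepping on a Kink:\\ Minima Stability of ReLU Networks without Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum can be stable for gradient descent with learning rate $\eta$ only if its Hessian has no eigenvalue above $2/\eta$. This rule underlies the function-space theory of large learning rates in ReLU networks. However, the Hessian generally does not exist when the kink of a neuron lies on a data point, and the overparameterized case has remained open at such minima. In this paper, we extend the rule to all interpolating minima of networks with piecewise linear activations, of any width and depth. We prove that if a generalized sharpness exceeds $2/\eta$, then the linearized subgradient dynamics has an exponentially diverging trajectory. For two-layer networks with inputs in the unit ball, the known weighted total variation bound therefore holds at kinks, with the same constant. Subgradients cannot be avoided in this generality: with the usual conventions for the derivative of the ReLU, gradient descent can be stable at arbitrarily sharp minima of a small convolutional network. Finally, for fully connected two-layer networks, we give an approximate rule that holds for every convention and also covers minima with positive risk.
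\end{abstract}

\section{Introduction}

Overparameterized neural networks have many minima, and the learning rate helps decide among them. Near a twice-differentiable minimum, gradient descent (GD) oscillates with growing amplitude as soon as the largest eigenvalue of the Hessian, or \emph{sharpness}, exceeds $2/\eta$ \citep{wu2018,cohen2021}. For two-layer ReLU networks, \citet{mulayoff2021} and \citet{nacson2023} turned this fact into a bound on a weighted total variation of the derivative of the predictor. That bound is the basis of recent generalization guarantees for training without explicit regularization \citep{qiao2024,liang2025}.

However, the argument needs a Hessian, and the risk of a ReLU network is in general not even differentiable when the kink of a neuron passes through a data point. Such parameters form a null set, but they can be limit points of training, and kinks do tend to gather at the data \citep{williams2019}. \citet{mulayoff2021} obtained an extension to these minima for underparameterized networks. Later work on wide networks assumes twice differentiability. This leaves open whether the $2/\eta$ rule, and the regularity it implies, hold at the non-differentiable minima of an overparameterized network.

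The difficulty is that several quadratic pieces meet at such a minimum, and the iterates switch between them. An unstable eigenvector of one piece may lead into another piece, which then damps it. For the same reason, it does not help to move to a nearby differentiable minimum: the iterates are only known to be repelled until they reach the kink.

\paragraph{Contributions.} We replace eigenvectors by trajectories that alternate between two rays while growing at a constant rate. These trajectories are the critical points of an explicit function, and a topological argument shows that one must exist (Section~\ref{sec:main}). Informally, we obtain the following.

\begin{theorem}[informal]
Consider an interpolating minimum of a network with piecewise linear activations. If the linearized subgradient dynamics with learning rate $\eta$ is stable, then the lower sharpness of the minimum is at most $2/\eta$. For two-layer ReLU networks of any width, with inputs in the unit ball, the weighted variation is then at most $1/\eta-1/2$.
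\end{theorem}

The lower sharpness, defined in Section~\ref{sec:setup}, equals the usual sharpness when the network is differentiable in its parameters. The theorem has no error term and no assumption on the number or position of the kinks. To our knowledge, it is the first such criterion.

Stability is required here for every choice of subgradients, whereas an implementation fixes a single value for the derivative of the ReLU at zero. Section~\ref{sec:ties} shows that the distinction matters. With a fixed value, the rule can fail by an arbitrarily large factor in a network with shared weights. In fully connected two-layer networks it survives up to an explicit error, which we bound independently of the width. Remaining questions are listed in Section~\ref{sec:conclusion}.

\section{Related work}

\paragraph{Minima stability in function space.} The closest work is that of \citet{mulayoff2021}. They introduced the weighted total variation bound, as well as the switched linearization at non-differentiable minima that we use. Their instability condition asks the adjacent Hessians to share an eigenvector, exactly or approximately, and it pays for the mismatch. Our main theorem needs no such alignment. \citet{nacson2023} treat multivariate inputs, and \citet{qiao2024} and \citet{liang2025} allow positive risk, all at twice-differentiable points. The first two papers also cover stochastic gradients, which we do not.

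\paragraph{Non-smooth dynamics.} \citet{josz2023,josz2024} study stability and instability of the constant-step subgradient method, with an emphasis on small steps. Our concern is the threshold at which large steps become unstable. It is classical that switching between unstable linear systems can produce a stable one \citep{liberzon2003}. Proposition~\ref{prop:example} shows that GD on a ReLU network can do so. The numerical influence of the value given to the derivative of the ReLU at zero is examined by \citet{bertoin2021}.

\paragraph{Proof techniques.} For $C^2$ losses, \citet{litman2026} describes the period-two orbits of GD as the critical points of a function of two consecutive iterates. We insert a growth rate into this function, which homogeneity makes possible, and apply a linking argument of the kind used in critical point theory \citep{rabinowitz1986}. Averaging over noise is what makes the stability analysis of \citet{wu2025} applicable to ReLU denoisers. We also average over noise, as an intermediate step, and we take the noise proportional to the distance to the minimum in order to keep homogeneity. Section~\ref{sec:ties} relies on a standard invariant cone argument.

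\section{The differentiable case in brief}
\label{sec:smooth}

\paragraph{Sharpness.} Let $(x_1,y_1),\dots,(x_n,y_n)\in\R^d\times\R$ be the sample, and let $f_\theta$ be a network with parameter $\theta\in\R^N$. We write
\[
\cR_n(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2,
\qquad
F(\theta)=\frac1{\sqrt n}\big(f_\theta(x_i)\big)_{1\leqslant i\leqslant n}.
\]
A minimum $\theta^\star$ is \emph{interpolating} if $\cR_n(\theta^\star)=0$. If $F$ has a Jacobian $J$ at such a point, then GD linearized in $\delta=\theta-\theta^\star$ reads $\delta_{t+1}=(I-\eta J^\top J)\delta_t$. All its trajectories are bounded if and only if $\|J\|^2\leqslant2/\eta$. Throughout, norms are Euclidean for vectors and spectral for matrices.

\paragraph{Weighted variation.} With $\phi(z)=\max(z,0)$, consider the two-layer network
\begin{equation}\label{eq:net}
f_\theta(x)=c+\sum_{j=1}^m a_j\,\phi(w_j^\top x+b_j),
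\end{equation}
in which all parameters are trained. Let $\tilde x=(x,1)$, let $\varrho=\max_i\|\tilde x_i\|$, and let $X$ be uniform on $\{x_1,\dots,x_n\}$. For a unit vector $u$ and $\tau\in\R$, set
\[
\tilde g(u,\tau)=\E\big[\phi(u^\top X-\tau)\big]\,\big\|\E\big[\one_{u^\top X>\tau}\tilde X\big]\big\|,
\qquad
g(u,\tau)=\min\{\tilde g(u,\tau),\tilde g(-u,-\tau)\}.
\]
The weighted variation of the network is
\[
V(\theta)=\sum_{j:\,w_j\neq0}|a_j|\,\|w_j\|\;g\Big(\frac{w_j}{\|w_j\|},-\frac{b_j}{\|w_j\|}\Big).
\]
For $d=1$, it dominates $\int|f_\theta''(\tau)|\,g(1,\tau)\,d\tau$, where $f_\theta''$ is read as a measure. When no kink meets a data point, $\|J\|^2\geqslant1+2V(\theta^\star)$, and so stability implies
\begin{equation}\label{eq:tv}
V(\theta^\star)\leqslant\frac1\eta-\frac12
\end{equation}
\citep{mulayoff2021,nacson2023}. Our aim is to remove the restriction on the kinks.

\section{Networks, linearized dynamics, and stability}
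\label{sec:setup}

\paragraph{Model.} We allow any network whose output is computed from constants, inputs and parameters by finitely many sums, products and maxima. This covers ReLU and leaky ReLU networks of any depth, with convolutions, skip connections or max-pooling. By induction on these three operations,
\[
F(\theta^\star+\delta)=F(\theta^\star)+D(\delta)+O(\|\delta\|^2),
\]
where the coordinates of $D$ are built from linear forms by linear combinations and maxima. Thus $D$ is continuous, and $\R^N$ is the union of finitely many closed polyhedral cones $C_1,\dots,C_M$ with nonempty interior such that $D(\delta)=J_k\delta$ on $C_k$. We let $\cJ=\conv\{J_1,\dots,J_M\}$.

\paragraph{Linearly stable minima.} At an interpolating minimum, the leading term of $\cR_n(\theta^\star+\delta)$ is $Q(\delta)=\frac12\|D(\delta)\|^2$. The linearized dynamics is
\begin{equation}\label{eq:lin}
\delta_{t+1}\in\delta_t-\eta\,\partial Q(\delta_t),
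\end{equation}
where $\partial$ is the Clarke subdifferential, that is, the convex hull of the limits of nearby gradients \citep{clarke1983}. In our case,
\begin{equation}\label{eq:clarke}
\partial Q(\delta)=\conv\{J_k^\top D(\delta):\ \delta\in C_k\}.
\end{equation}
We call $\theta^\star$ \emph{linearly stable} if every sequence satisfying \eqref{eq:lin} is bounded. Since $Q$ is positively $2$-homogeneous, it makes no difference to ask this only for small $\delta_0$. If a single layer of a feedforward network is trained, then $F$ is piecewise affine, and \eqref{eq:lin} is the exact subgradient method near $\theta^\star$.

\paragraph{Lower and upper sharpness.} We define
\[
\lambda_-=\max_{\|v\|=1}\ \min_{J\in\cJ}\|J^\top v\|^2
\qquad\text{and}\qquad
\lambda_+=\max_{1\leqslant k\leqslant M}\|J_k\|^2 .
\]
Both equal $\|J\|^2$ when $F$ is differentiable. The upper sharpness $\lambda_+$ is the largest eigenvalue among the adjacent Hessians, and stability does not bound it. For example, $Q(\delta)=\frac12\phi(\delta)^2$ on $\R$ is stable for every $\eta$, because an overshoot lands where $Q$ vanishes. The lower sharpness $\lambda_-$ is large when some combination of the outputs has a large gradient however the kinks are resolved.

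\section{The stability criterion at kinks}
\label{sec:main}

For a quadratic form, large curvature in one direction forces a large eigenvalue. The next proposition is a nonlinear version of this fact. We prove it here and defer the other proofs to the Appendix.

\begin{proposition}\label{prop:ray}
Let $Q:\R^N\to\R$ be locally Lipschitz and positively $2$-homogeneous. Assume that, for some unit vector $e$ and some $\lambda>2/\eta$,
\begin{equation}\label{eq:secant}
Q(\mu+se)+Q(\mu-se)\geqslant\lambda s^2\qquad\text{for all }\mu\in\R^N,\ s\geqslant0 .
\end{equation}
Then there exist $\kappa\geqslant\eta\lambda-1$ and nonzero vectors $\alpha,\beta$ such that
\begin{equation}\label{eq:pair}
\kappa\beta\in\alpha-\eta\,\partial Q(\alpha)
\qquad\text{and}\qquad
\kappa\alpha\in\beta-\eta\,\partial Q(\beta).
\end{equation}
In particular, $\alpha,\ \kappa\beta,\ \kappa^2\alpha,\ \kappa^3\beta,\dots$ is a trajectory of \eqref{eq:lin}.
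\end{proposition}

\begin{proof}
Taking $s=0$ in \eqref{eq:secant} gives $Q\geqslant0$. Let $\ell$ be a Lipschitz constant of $Q$ on the ball of radius $2$. Lemma~\ref{lem:smooth} provides nonnegative $2$-homogeneous functions $Q_k$, with Lipschitz gradients, such that $|Q_k(\delta)-Q(\delta)|\leqslant\ell\|\delta\|^2/k$. Fix $k\geqslant2$ with $4\eta\ell/k\leqslant\eta\lambda-2$. For $z=(\mu,h)\in\R^N\times\R^N$, let
\[
\Phi_\kappa(z)=\eta Q_k(\mu+h)+\eta Q_k(\mu-h)+(\kappa-1)\|\mu\|^2-(\kappa+1)\|h\|^2 .
\]
In the variables $\alpha=\mu+h$ and $\beta=\mu-h$, this is
\[
\eta Q_k(\alpha)+\eta Q_k(\beta)-\tfrac12\|\alpha\|^2-\tfrac12\|\beta\|^2+\kappa\,\alpha^\top\beta .
\]
Its critical points are therefore the solutions of \eqref{eq:pair} with $Q_k$ in place of $Q$. Set
\[
\kappa_0=\eta\lambda-1-\frac{2\eta\ell}k
\qquad\text{and}\qquad
\kappa_1=\eta\lambda+2\eta\Big(\ell+\max_{\|\delta\|=1}Q(\delta)\Big),
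\]
so that $1+2\eta\ell/k\leqslant\kappa_0<\kappa_1$. We have three sign conditions:
\begin{itemize}
\item[(a)] $\Phi_{\kappa_1}(0,h)<0$ whenever $\|h\|=1$, by the choice of $\kappa_1$.
\item[(b)] $\Phi_\kappa(\mu,0)\geqslant0$ for all $\mu$ and all $\kappa\geqslant\kappa_0$, because $Q_k\geqslant0$.
\item[(c)] For all $\mu$ and all $s\geqslant0$, inequality \eqref{eq:secant} gives
\[
\Phi_{\kappa_0}(\mu,se)\geqslant\Big(\eta\lambda-\kappa_0-1-\frac{2\eta\ell}k\Big)s^2+\Big(\kappa_0-1-\frac{2\eta\ell}k\Big)\|\mu\|^2\geqslant0 .
\]
\end{itemize}

Suppose that $\Phi_\kappa$ has no nonzero critical point for any $\kappa\in[\kappa_0,\kappa_1]$. By compactness and homogeneity, there is $c_0>0$ such that $\|\nabla\Phi_\kappa(z)\|\geqslant c_0\|z\|$ for all $z$ and all such $\kappa$. For each $\omega$ in the unit sphere $\mathbb S$ of $\R^N$, let $z(t,\omega)=(\mu(t,\omega),h(t,\omega))$ solve
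\[
\partial_tz=-c_0^{-2}\,\nabla\Phi_{\kappa_1-t}(z),
\qquad z(0,\omega)=(0,\omega),
\qquad 0\leqslant t\leqslant T:=\kappa_1-\kappa_0 .
\]
The vector field is Lipschitz in $z$, uniformly in $t$, so the solution exists and is continuous in $(t,\omega)$. Along it,
\[
\frac{d}{dt}\Phi_{\kappa_1-t}(z)=-c_0^{-2}\|\nabla\Phi_{\kappa_1-t}(z)\|^2-\|\mu\|^2+\|h\|^2\leqslant0 .
\]
By (a), $\Phi_{\kappa_1-t}(z(t,\omega))<0$ for all $(t,\omega)$. By (b), $h(t,\omega)$ never vanishes. Hence $\omega\mapsto h(T,\omega)/\|h(T,\omega)\|$ is a map from $\mathbb S$ to itself that is homotopic to the identity. Such a map is onto, since a sphere is not contractible while a sphere minus a point is. So $h(T,\omega)$ is a positive multiple of $e$ for some $\omega$, and $\Phi_{\kappa_0}(z(T,\omega))<0$ contradicts (c).

Thus, for every large $k$, there are $\kappa^{(k)}\in[\eta\lambda-1-2\eta\ell/k,\ \kappa_1]$ and a pair $(\alpha_k,\beta_k)$ of norm one such that
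\[
\eta\nabla Q_k(\alpha_k)=\alpha_k-\kappa^{(k)}\beta_k
\qquad\text{and}\qquad
\eta\nabla Q_k(\beta_k)=\beta_k-\kappa^{(k)}\alpha_k .
\]
As $\kappa_1$ does not depend on $k$, a subsequence converges to some $(\kappa,\alpha,\beta)$ with $\kappa\geqslant\eta\lambda-1$ and $(\alpha,\beta)\neq0$. By the last part of Lemma~\ref{lem:smooth}, the limit satisfies \eqref{eq:pair}. Since $\partial Q(0)=\{0\}$, if one of $\alpha,\beta$ vanished then so would the other. The final claim follows from $\partial Q(s\delta)=s\,\partial Q(\delta)$ for $s>0$.
\end{proof}

For a network, condition \eqref{eq:secant} holds with $\lambda=\lambda_-$. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\theta^\star$ be an interpolating minimum of a network as in Section~\ref{sec:setup}. Then
\[
\lambda_+\leqslant\frac2\eta
\quad\Longrightarrow\quad
\theta^\star\text{ is linearly stable}
\quad\Longrightarrow\quad
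\lambda_-\leqslant\frac2\eta .
\]
More precisely, if $\lambda_->2/\eta$, then \eqref{eq:lin} has a trajectory with $\delta_{t+2}=\kappa^2\delta_t\neq0$ for all $t$, where $\kappa\geqslant\eta\lambda_--1>1$.
\end{theorem}

Neither the threshold nor the rate can be improved, since both are attained at differentiable minima. The growth rate is at least that of a quadratic risk with sharpness $\lambda_-$, however many pieces meet at $\theta^\star$. An analogous statement holds with momentum (Appendix~\ref{app:momentum}). For two-layer networks, testing $\lambda_-$ with the constant vector gives the bound we were after.

\begin{corollary}\label{cor:tv}
Let $\theta^\star$ be a linearly stable interpolating minimum of the network \eqref{eq:net}, for any $m$, $n$ and $d$. If $\|x_i\|\leqslant1$ for all $i$, then
\[
V(\theta^\star)\leqslant\frac1\eta-\frac12 .
\]
For arbitrary inputs, the same inequality holds after dividing by $\varrho$ the terms of $V$ whose kink contains a data point.
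\end{corollary}

As an application, take $n$ equally spaced inputs in $[-1,1]$ and independent standard Gaussian labels. \citet[Section~3]{qiao2024} show that, with probability at least $1-p$, every interpolant $f$ satisfies $\int|f''(\tau)|g(1,\tau)d\tau=\Omega(n[n-24\log(1/p)])$. By Corollary~\ref{cor:tv}, for fixed $p$ and large $n$, no interpolating minimum of any width is then linearly stable unless $\eta=O(n^{-2})$. This now includes the networks that connect the data points by straight lines, whose kinks lie on the data.

\section{The role of tie-breaking}
\label{sec:ties}

The trajectory of Theorem~\ref{thm:main} may run along kinks and use subgradients that backpropagation does not select. We call \emph{tie-breaking rule} any way of assigning a value in $[0,1]$ to each occurrence of $\phi'(0)$. Given such a rule, $\theta^\star$ is \emph{Lyapunov stable} if, for each neighborhood $U$ of $\theta^\star$, GD on $\cR_n$ stays in $U$ when started close enough to $\theta^\star$. No linearization is involved in this notion. In general, it puts no bound on the sharpness.

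\begin{proposition}\label{prop:example}
Consider the one-filter convolutional network $f_w(x)=\phi(w^\top x^{(1)})+\phi(w^\top x^{(2)})$, where $w,x^{(1)},x^{(2)}\in\R^2$, with either convention $\phi'(0)=0$ or $\phi'(0)=1$. For every $\Lambda>0$, there is a sample of size three and an interpolating minimum $w^\star$ with $\lambda_-\geqslant\Lambda$ such that the following holds. For all $\eta$ in an open interval containing $1$, $w^\star$ is Lyapunov stable, and GD converges to it geometrically from every point of a neighborhood. For $\eta=1$, it does so in at most three steps.
\end{proposition}

In this example, crossing the kink changes the Jacobian by as much as its own size. In a fully connected network, a kink only concerns the few data points that lie on it, which suggests a smaller effect. We now quantify this for the network \eqref{eq:net}, at a parameter $\theta^\star$ that need not interpolate.

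Let $z_{ij}=w_j^\top x_i+b_j$ be the pre-activations at $\theta^\star$. A pattern $\sigma\in[0,1]^{n\times m}$ is \emph{admissible} if $\sigma_{ij}=1$ when $z_{ij}>0$ and $\sigma_{ij}=0$ when $z_{ij}<0$. Replacing $\phi(w_j^\top x_i+b_j)$ by $\sigma_{ij}(w_j^\top x_i+b_j)$ turns $F$ and $\cR_n$ into polynomials $F_\sigma$ and $\cR_\sigma$. As in \citet{mulayoff2021}, the linearized dynamics is the switched system
\begin{equation}\label{eq:switched}
\delta_{t+1}=\delta_t-\eta\big(\nabla\cR_{\sigma_t}(\theta^\star)+\nabla^2\cR_{\sigma_t}(\theta^\star)\,\delta_t\big),
\end{equation}
where the admissible pattern $\sigma_t$ is determined by $\delta_t$ and the tie-breaking rule. Let $J_\sigma$ be the Jacobian of $F_\sigma$ at $\theta^\star$, and write $J_0$ for the pattern $\sigma_{ij}=\one_{z_{ij}>0}$. With maxima over admissible patterns, set
\[
\lambda_0=\|J_0\|^2,\qquad
r=\frac{\tr(J_0^\top J_0)}{\lambda_0},\qquad
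K=\max_\sigma\|J_\sigma-J_0\|^2,\qquad
G=\max_\sigma\|\nabla\cR_\sigma(\theta^\star)\| .
\]

\begin{theorem}\label{thm:open}
Let $\varepsilon>0$, and assume that
\begin{equation}\label{eq:cond}
\lambda_0-\frac2\eta>16\,r\Big(2\sqrt{K\lambda_0}+K+\varrho\sqrt{2\cR_n(\theta^\star)}+\frac G\varepsilon\Big).
\end{equation}
Then there is a nonempty open set of initial points with $\|\delta_0\|<\varepsilon$ from which \eqref{eq:switched} satisfies $\|\delta_t\|\geqslant\frac\varepsilon2(\eta\lambda_0/2)^t$ for all $t$, for every sequence of admissible patterns. If moreover $\theta^\star$ is interpolating, then it is not Lyapunov stable for any tie-breaking rule.
\end{theorem}

The last two terms of \eqref{eq:cond} vanish at interpolating minima. At a minimum with positive risk, the gradient may jump by an amount of order $G$ across the kinks, and the condition asks the initial perturbation to be larger than the resulting jitter. The remaining quantities can be bounded without reference to the width.

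\begin{proposition}\label{prop:bounds}
\textnormal{(i)} If no $d+1$ inputs lie on a hyperplane and $(w_j,b_j)\neq0$ for all $j$, then $K\leqslant d\varrho^2\|\theta^\star\|^2/n$ and $r\leqslant(1+\varrho^2\|\theta^\star\|^2)/\lambda_0$.

\textnormal{(ii)} If $d=1$ and the inputs are distinct, then $r\leqslant2\varrho^2(1+\log n)$. If, in addition, every neuron whose pre-activation vanishes at an input has positive pre-activation at $q\geqslant1$ inputs or more, then $K\leqslant2\varrho^2\lambda_0/q$.
\end{proposition}

The bounds in (ii) do not involve the size of the weights. They give a version of \eqref{eq:tv} for GD as it is implemented.

\begin{corollary}\label{cor:real}
Under the assumptions of Proposition~\ref{prop:bounds}(ii), suppose that $\Delta:=136\varrho^3(1+\log n)/\sqrt q<1$. If $\theta^\star$ is an interpolating minimum that is Lyapunov stable for some tie-breaking rule, then
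\[
\int|f_{\theta^\star}''(\tau)|\,g(1,\tau)\,d\tau\leqslant\frac1{(1-\Delta)\eta}-\frac12 .
\]
\end{corollary}

Any number of neurons may have their kinks on the data. The only ones excluded are those that face outward from one of the $q$ outermost inputs on either side, and $\Delta\to0$ as soon as $q/\log^2n\to\infty$ with $\varrho$ fixed.

\section{Conclusion}
\label{sec:conclusion}

We have extended the $2/\eta$ rule to non-differentiable interpolating minima, with no restriction on width or depth (Theorem~\ref{thm:main}), and deduced that the weighted variation bound for two-layer networks holds at kinks. We have also shown that no rule of this generality exists for a fixed tie-breaking convention.

Several questions remain. Theorem~\ref{thm:main} concerns the linearized dynamics, and we do not know whether its diverging trajectory always persists for the nonlinear subgradient method when several layers are trained. For minima with positive risk, we only have the approximate criterion of Theorem~\ref{thm:open}. We also do not know whether the condition on $q$ in Corollary~\ref{cor:real} can be dropped at the price of a constant, or whether fully connected networks admit examples like Proposition~\ref{prop:example}. Finally, stochastic gradients call for a new argument, because at a kink the mean iterate no longer follows GD.

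\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\paragraph{Outline.} Appendix~\ref{app:proofs} proves the remaining statements of Sections~\ref{sec:main} and~\ref{sec:ties}. Appendix~\ref{app:lemmas} contains the two lemmas used along the way, and Appendix~\ref{app:momentum} treats momentum.

\section{Deferred proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Sufficient condition.} By \eqref{eq:clarke}, each $\zeta\in\partial Q(\delta)$ equals $J^\top D(\delta)$ for some $J\in\cJ$ with $J\delta=D(\delta)$. Hence $\zeta^\top\delta=\|D(\delta)\|^2$ and $\|\zeta\|^2\leqslant\lambda_+\|D(\delta)\|^2$, so that
\[
\|\delta-\eta\zeta\|^2\leqslant\|\delta\|^2-\eta(2-\eta\lambda_+)\|D(\delta)\|^2 .
\]
If $\lambda_+\leqslant2/\eta$, the norm is nonincreasing along every trajectory.

\paragraph{Necessary condition.} Assume $\lambda_->2/\eta$. Let $v$ attain the maximum in the definition of $\lambda_-$, and let $\pi$ be the point of least norm in the compact convex set $\{J^\top v:J\in\cJ\}$. Then $\|\pi\|^2=\lambda_-$, and $v^\top J\pi\geqslant\|\pi\|^2$ for all $J\in\cJ$ by the characterization of the projection onto a convex set. With $e=\pi/\|\pi\|$, we get $v^\top J_ke\geqslant\sqrt{\lambda_-}$ for every $k$.

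Fix $\mu\in\R^N$ and let $\psi(s)=v^\top D(\mu+se)$. The line $\mu+\R e$ meets each cone $C_k$ in a closed interval, possibly empty, and these intervals cover it. Therefore $\psi$ is continuous and piecewise affine, with all slopes at least $\sqrt{\lambda_-}$. For $s\geqslant0$,
\[
Q(\mu+se)+Q(\mu-se)\geqslant\frac{\psi(s)^2+\psi(-s)^2}2\geqslant\frac{(\psi(s)-\psi(-s))^2}4\geqslant\lambda_-s^2 .
\]
This is \eqref{eq:secant}, and Proposition~\ref{prop:ray} provides the trajectory. \qed

\subsection{Proof of Corollary \ref{cor:tv}}

For the network \eqref{eq:net}, $D(\delta)=J_{\sigma(\delta)}\delta$, where $\sigma(\delta)$ is the admissible pattern that equals $1$ at a tie exactly when $\delta$ increases the pre-activation. This pattern is constant on some open subset of each $C_k$, so each $J_k$ is one of the $J_\sigma$. The set $\{J_\sigma:\sigma\text{ admissible}\}$ is convex, and hence contains $\cJ$. By Theorem~\ref{thm:main}, there is thus an admissible $\sigma$ such that $\|J_\sigma^\top\one/\sqrt n\|^2\leqslant2/\eta$.

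In view of Lemma~\ref{lem:test}, it remains to compare
\[
S_j=\frac1n\sum_i\sigma_{ij}\tilde x_i
\qquad\text{with}\qquad
S_j^0=\frac1n\sum_i\one_{z_{ij}>0}\,\tilde x_i .
\]
They are equal if the kink of neuron $j$ contains no data point. If all inputs are in the unit ball, then $\tilde x_i^\top\tilde x_{i'}\geqslant0$ for all $i,i'$. Since $\sigma_{ij}\geqslant\one_{z_{ij}>0}$, expanding the squares gives $\|S_j\|\geqslant\|S_j^0\|$. For arbitrary inputs, the last coordinate of $S_j$ gives $\|S_j\|\geqslant\frac1n\sum_i\one_{z_{ij}>0}\geqslant\|S_j^0\|/\varrho$. Both claims follow. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Take the three inputs $(x^{(1)},x^{(2)})$ given by
\[
\Big(\sqrt{\tfrac32}\,(1,1),\ 0\Big),\qquad
\Big(\sqrt{\tfrac32}\,(1,-1),\ 0\Big),\qquad
\Big(\sqrt{3\Lambda}\,(1,-1),\ \sqrt{3\Lambda}\,(0,2)\Big),
\]
and label them by $w^\star=(1,0)$. Write $w=w^\star+(p,z)$. When $|p|+|z|<1$, the first patch of each input is active. Since $2\phi(z)-z=|z|$, the residuals are $\sqrt{3/2}\,(p\pm z)$ and $\sqrt{3\Lambda}\,(p+|z|)$. Hence
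\[
\cR_n(w)=\frac12(p^2+z^2)+\frac\Lambda2\,h^2,\qquad\text{where }h=p+|z| .
\]
For $v=(0,0,1)$, the vectors $J^\top v$ with $J\in\cJ$ are $\sqrt\Lambda\,(1,s)$ with $s\in[-1,1]$. So $\lambda_-\geqslant\Lambda$.

One step of GD is
\[
(p',z')=(1-\eta)(p,z)-\eta\Lambda h\,(1,s),
\]
where $s$ is the sign of $z$ if $z\neq0$, and $s=2\phi'(0)-1\in\{\pm1\}$ if $z=0$. Let $\eta=1$. Then $h'=\Lambda(|h|-h)$. So $h\geqslant0$ after one step, $h=0$ after two steps, and $(p,z)=0$ after three.

For general $\eta$, allow both values $s=\pm1$ when $z=0$. The resulting relation between $(\eta,p,z)$ and $(p',z')$ is closed, locally bounded, and positively homogeneous in $(p,z)$. For $\eta=1$, three steps send the unit circle to $0$. By compactness, for $\eta$ close to $1$, three steps send it into the disk of radius $1/2$. Homogeneity then gives $\|w_t-w^\star\|\leqslant C\,2^{-t/3}\|w_0-w^\star\|$ for a constant $C$ depending on $\Lambda$. If $w_0$ is close enough to $w^\star$, the iterates stay in the region $|p|+|z|<1$, where the above formulas are valid. \qed

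\medskip
For $\eta=1$ and $\Lambda>2$, a diverging trajectory as in Theorem~\ref{thm:main} is found on the line $z=0$, with the subgradient $s=0$.

\subsection{Proof of Theorem \ref{thm:open}}

\paragraph{Comparison with a fixed matrix.} Let $H=J_0^\top J_0$. We have $\nabla^2\cR_\sigma(\theta^\star)=J_\sigma^\top J_\sigma+B_\sigma$, where $B_\sigma$ is block diagonal over the neurons. Its $j$-th block only couples $a_j$ with $(w_j,b_j)$, through the vector $\frac1n\sum_i(f_{\theta^\star}(x_i)-y_i)\sigma_{ij}\tilde x_i$. By the Cauchy--Schwarz inequality, $\|B_\sigma\|\leqslant\varrho\sqrt{2\cR_n(\theta^\star)}$. Also, $\|J_\sigma^\top J_\sigma-H\|\leqslant2\sqrt{K\lambda_0}+K$. Letting $\Gamma$ be the sum of these two bounds, \eqref{eq:switched} becomes
\begin{equation}\label{eq:pert}
\delta_{t+1}=(I-\eta H)\delta_t-\eta e_t,\qquad\|e_t\|\leqslant\Gamma\|\delta_t\|+G .
\end{equation}

\paragraph{A spectral gap.} The interval $[\lambda_0/2+1/\eta,\ \lambda_0]$ has length $(\lambda_0-2/\eta)/2$. It contains at most $2r$ eigenvalues of $H$, one of which is its right endpoint. So it contains an open interval $(b-\gamma,b+\gamma)$ free of eigenvalues, with
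\[
\gamma\geqslant\frac{\lambda_0-2/\eta}{8r}>2\Gamma+\frac{2G}\varepsilon ,
\]
where the second inequality is \eqref{eq:cond}. Let $P$ be the spectral projection of $H$ on the eigenvalues at least $b+\gamma$, and let $P^\perp=I-P$.

\paragraph{An invariant cone.} Suppose that $\|P\delta_t\|\geqslant\max(\varepsilon/2,\|P^\perp\delta_t\|)$. Then $\|e_t\|\leqslant(2\Gamma+2G/\varepsilon)\|P\delta_t\|\leqslant\gamma\|P\delta_t\|$. The matrix $I-\eta H$ expands the range of $P$ by at least $\eta(b+\gamma)-1$. Since $H$ is positive semidefinite and $\eta(b-\gamma)\geqslant2$, its norm on the range of $P^\perp$ is at most $\eta(b-\gamma)-1$. Therefore,
\[
\|P\delta_{t+1}\|\geqslant(\eta b-1)\|P\delta_t\|\geqslant\|P^\perp\delta_{t+1}\| .
\]
As $\eta b-1\geqslant\eta\lambda_0/2>1$, the assumption on $\delta_t$ carries over to $\delta_{t+1}$. By induction, the first claim holds on the set
\[
\big\{\delta_0:\ \|\delta_0\|<\varepsilon,\ \ \|P\delta_0\|>\max(\varepsilon/2,\|P^\perp\delta_0\|)\big\},
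\]
which is open and contains a top eigenvector of $H$ of norm $3\varepsilon/4$.

\paragraph{The nonlinear dynamics.} Let $\theta^\star$ be interpolating. Then $G=0$, so \eqref{eq:cond} holds for every $\varepsilon>0$. In a small ball around $\theta^\star$, the nonzero pre-activations keep their signs. Whatever the tie-breaking rule, backpropagation at $\theta^\star+\delta$ then returns $\nabla\cR_\sigma(\theta^\star+\delta)$ for an admissible $\sigma$. This equals $\nabla^2\cR_\sigma(\theta^\star)\delta+O(\|\delta\|^2)$, uniformly in $\sigma$. Since $\Gamma<\gamma/2$, there is a ball $U$ centered at $\theta^\star$ in which GD satisfies \eqref{eq:pert} with $\|e_t\|\leqslant\frac\gamma2\|\delta_t\|$. The cone argument applies as long as the iterates stay in $U$, so they leave $U$. As $\varepsilon$ is arbitrary, $\theta^\star$ is not Lyapunov stable. \qed

\subsection{Proof of Proposition \ref{prop:bounds}}

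The $i$-th row of $\sqrt n\,(J_\sigma-J_0)$ is zero, except for the entries $\sigma_{ij}a_j\tilde x_i$ in the blocks $(w_j,b_j)$ such that $z_{ij}=0$.

\paragraph{Part (i).} Each neuron has $z_{ij}=0$ for at most $d$ indices $i$. Bounding the spectral norm by the Frobenius norm gives $K\leqslant d\varrho^2\sum_ja_j^2/n$. Moreover, by \eqref{eq:row} below, each row of $\sqrt nJ_0$ has squared norm at most $1+\varrho^2\sum_j(\|w_j\|^2+b_j^2+a_j^2)$. This bounds the trace.

\paragraph{Part (ii).} Order the inputs increasingly. Let $\Psi$ be the family of columns of $\sqrt nJ_0$ that correspond to $c$, to the $a_j$ and to the $b_j$. Up to a global sign, which we discard, each $\psi\in\Psi$ is a nonnegative monotone function of $i$. For any $I\subset\{1,\dots,n\}$,
\begin{equation}\label{eq:sets}
\sum_{\psi\in\Psi}\Big(\sum_{i\in I}\psi(i)\Big)^2\leqslant n\|J_0^\top\one_I\|^2\leqslant n\lambda_0|I| .
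\end{equation}
If $\psi$ is nondecreasing, then $\psi(i)$ is at most the average of $\psi$ over $I=\{i,\dots,n\}$. By \eqref{eq:sets}, the sum of $\psi(i)^2$ over the nondecreasing columns is at most $n\lambda_0/(n-i+1)$. Symmetrically, the sum over the nonincreasing columns is at most $n\lambda_0/i$. The column of $w_j$ is that of $b_j$ multiplied entrywise by $x_i$, and $1+x_i^2\leqslant\varrho^2$. Thus
\[
\tr(J_0^\top J_0)\leqslant\frac{\varrho^2}n\sum_{i=1}^n\sum_{\psi\in\Psi}\psi(i)^2\leqslant2\varrho^2\lambda_0(1+\log n).
\]

Under the additional assumption, a neuron with $z_{ij}=0$ has $w_j\neq0$, so it vanishes at no other input. The rows of $J_\sigma-J_0$ then have disjoint supports, whence
\[
K\leqslant\frac{\varrho^2}n\max_i\sum_{j:\,z_{ij}=0}a_j^2 .
\]
Fix $i$. The neurons with $z_{ij}=0$ and $w_j>0$, if there are any, are active exactly on $I=\{i+1,\dots,n\}$, and $|I|\geqslant q$. Their bias columns are $|a_j|\one_I$. So \eqref{eq:sets} bounds the sum of their $a_j^2$ by $n\lambda_0/q$. The same holds for the neurons with $w_j<0$, and $K\leqslant2\varrho^2\lambda_0/q$. \qed

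\subsection{Proof of Corollary \ref{cor:real}}

Let $s=\varrho\sqrt{2/q}$, which is less than $1$ because $\Delta<1$. Since $\theta^\star$ is interpolating and Lyapunov stable, \eqref{eq:cond} fails. By Proposition~\ref{prop:bounds}(ii),
\[
\lambda_0-\frac2\eta\leqslant32\varrho^2(1+\log n)(2s+s^2)\lambda_0\leqslant\frac{96\sqrt2\,\varrho^3(1+\log n)}{\sqrt q}\,\lambda_0\leqslant\Delta\lambda_0 .
\]
Hence $\lambda_0\leqslant2/((1-\Delta)\eta)$. The result follows from the inequality $\lambda_0\geqslant1+2V(\theta^\star)$ of Lemma~\ref{lem:test}. \qed

\section{Technical lemmas}
\label{app:lemmas}

The first lemma smooths a homogeneous function without losing homogeneity. It uses two standard facts: the Clarke subdifferential of a locally Lipschitz function contains the gradient wherever the latter exists, and it is upper semicontinuous with compact convex values \citep[Chapter~2]{clarke1983}.

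\begin{lemma}\label{lem:smooth}
Let $Q:\R^N\to[0,\infty)$ be positively $2$-homogeneous and $\ell$-Lipschitz on the ball of radius $2$. Let $\xi$ be a random vector with a smooth density supported in the unit ball. For $k\geqslant2$, set
\[
Q_k(\delta)=\E\,Q\big(\delta+\|\delta\|\xi/k\big).
\]
Then $Q_k$ is nonnegative and positively $2$-homogeneous, its gradient is Lipschitz, and $|Q_k(\delta)-Q(\delta)|\leqslant\ell\|\delta\|^2/k$. Moreover, if $\delta_k\to\delta$ and $\nabla Q_k(\delta_k)\to\zeta$ along a sequence $k\to\infty$, then $\zeta\in\partial Q(\delta)$.
\end{lemma}

\begin{proof}
Nonnegativity and homogeneity are clear. The bound on $Q_k-Q$ holds on the unit sphere by the Lipschitz assumption, and so everywhere by homogeneity. If $\chi$ is the density of $\xi$, then for $\delta\neq0$,
\[
Q_k(\delta)=\int Q(z)\,\Big(\frac k{\|\delta\|}\Big)^N\chi\Big(\frac{k(z-\delta)}{\|\delta\|}\Big)\,dz ,
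\]
which is smooth. The Hessian of $Q_k$ is $0$-homogeneous, hence bounded on $\R^N\setminus\{0\}$. The gradient is $1$-homogeneous and vanishes at $0$. It is therefore Lipschitz on $\R^N$.

For $\delta_k\neq0$, the vector $Z_k=\delta_k+\|\delta_k\|\xi/k$ has a density. By Rademacher's theorem, $Q$ is almost surely differentiable at $Z_k$, and $\|\nabla Q(Z_k)\|\leqslant\ell\|\delta_k\|$ by homogeneity. Dominated convergence gives
\[
\nabla Q_k(\delta_k)=\E\,\nabla Q(Z_k)+\frac1k\,\E\big[\xi^\top\nabla Q(Z_k)\big]\frac{\delta_k}{\|\delta_k\|}.
\]
If $\delta=0$, both terms tend to $0\in\partial Q(0)$. Otherwise, the second term tends to $0$. Fix $\epsilon>0$. By upper semicontinuity, for large $k$, $\nabla Q(Z_k)$ lies almost surely within distance $\epsilon$ of $\partial Q(\delta)$. By convexity, so does its expectation. Letting $\epsilon\to0$ gives $\zeta\in\partial Q(\delta)$.
\end{proof}

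The second lemma is the test-vector computation of \citet{mulayoff2021} and \citet{nacson2023}, written for fractional patterns.

\begin{lemma}\label{lem:test}
For the network \eqref{eq:net} and an admissible pattern $\sigma$, let $S_j=\frac1n\sum_i\sigma_{ij}\tilde x_i$ and $\bar\phi_j=\frac1n\sum_i\phi(z_{ij})$. Then
\[
\big\|J_\sigma^\top\one/\sqrt n\big\|^2\geqslant1+2\sum_{j=1}^m|a_j|\,\bar\phi_j\,\|S_j\| .
\]
For $\sigma_{ij}=\one_{z_{ij}>0}$, each term of the sum is at least the corresponding term of $V(\theta^\star)$. In particular, $\lambda_0\geqslant1+2V(\theta^\star)$.
\end{lemma}

\begin{proof}
In the coordinates $c$, $a_j$ and $(w_j,b_j)$, the $i$-th row of $\sqrt nJ_\sigma$ has entries
\begin{equation}\label{eq:row}
1,\qquad\phi(z_{ij}),\qquad a_j\sigma_{ij}\tilde x_i .
\end{equation}
The left-hand side is the squared norm of the average of these rows, namely $1+\sum_j(\bar\phi_j^2+a_j^2\|S_j\|^2)$. The first claim follows from $s^2+t^2\geqslant2st$. For $\sigma_{ij}=\one_{z_{ij}>0}$ and $w_j\neq0$, we have $\bar\phi_j\|S_j\|=\|w_j\|\,\tilde g(w_j/\|w_j\|,-b_j/\|w_j\|)$, and $\tilde g\geqslant g$.
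\end{proof}

\section{Comments on momentum}
\label{app:momentum}

For $\nu\in[0,1)$, the linearized heavy-ball method is
\[
\delta_{t+1}\in\delta_t-\eta\,\partial Q(\delta_t)+\nu(\delta_t-\delta_{t-1}).
\]
Assume that $\lambda_->2(1+\nu)/\eta$. Proposition~\ref{prop:ray}, applied with the learning rate $\eta/(1+\nu)$, yields $\kappa'>1$ and nonzero $\alpha,\beta$ such that
\[
(1+\nu)\kappa'\beta\in(1+\nu)\alpha-\eta\,\partial Q(\alpha),
\]
together with the same relation with $\alpha$ and $\beta$ exchanged. The equation $\kappa+\nu/\kappa=(1+\nu)\kappa'$ has a solution $\kappa>1$. By direct substitution, $\alpha,\kappa\beta,\kappa^2\alpha,\dots$ is then a heavy-ball trajectory. The usual threshold $2(1+\nu)/\eta$ thus extends to non-differentiable interpolating minima as well.

\end{document}
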